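# On the Rate of the Noor–Waseem Method for Almost Every Right-Hand Side in $\mathbb R^n$ under a Lipschitz Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Noor–Waseem method has order three for smooth operators. Argyros, Jaiswal, Saxena and Argyros proved its semi-local convergence under conditions on the first derivative alone, with error bounds of order at most two. We study how far such bounds can be improved for equations $G(x)=b$ in $\mathbb R^n$ with locally Lipschitz $G'$, when a null set of right-hand sides may be discarded. Let $q_t$ be the error at step $t+1$ divided by the squared error at step $t$. For a fixed starting point, we prove that $\sum q_t^2<\infty$ for almost every $b$ for which the iteration converges to a solution. Next, let $\beta_t\le1$ be positive and decay no faster than $2^{-t}$. We prove that a lower bound $\inf_t q_t/\beta_t>0$ can hold on a non-null set of $b$ if and only if $\sum\beta_t^p<\infty$. For a fixed starting point, $p=6/5$ when $n=1$ and $p=2$ when $n\ge2$. If the starting point may depend on $b$ and $n\ne2$, then $p=\max\{2,n\}$. In the remaining planar case, our necessary and sufficient conditions differ by a logarithm.

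**Keywords:** Noor–Waseem method; semi-local convergence; Lipschitz derivative; lower bound; quadrature defect

**MSC:** 65H10; 47J25; 49M15; 42B25

## 1. Introduction

We consider the equation
$$G(x)=b, \tag{1}$$
where $B\subseteq\mathbb R^n$ is open and $G:B\to\mathbb R^n$ has a locally Lipschitz derivative. The method of Noor and Waseem [2] is
$$\begin{aligned}y_t&=x_t-G'(x_t)^{-1}(G(x_t)-b),\\ x_{t+1}&=x_t-4A_t^{-1}(G(x_t)-b),\qquad A_t=3G'\Big(\frac{2x_t+y_t}{3}\Big)+G'(y_t).\end{aligned}\tag{2}$$
By a *run* we mean a well defined sequence (2) that converges to a solution $\chi\in B$. For a run, put
$$e_t=x_t-\chi,\qquad q_t=\|e_{t+1}\|/\|e_t\|^2,$$
with $q_t=0$ if $e_t=0$.

For smooth $G$ the order is three [2]. Argyros, Jaiswal, Saxena and Argyros [1] dispensed with all higher derivatives; see [3] for earlier work on relaxing smoothness for the related midpoint method. The conditions H of [1] consist of Lipschitz-type bounds on $G'$ and a smallness condition on the first step. They give convergence in Banach spaces, together with a majorizing sequence. That sequence converges at most quadratically, so it shows no advantage in order over Newton's method. We ask how much of the advantage survives when $G'$ is only Lipschitz.

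The motivating function of [1], $\varphi(u)=u^3\log u^2+u^5-u^4$, does not settle this question. It is analytic away from the origin, so for every $b\ne0$ a run converging to a simple solution of $\varphi(u)=b$ has order at least three. More generally, the effect of an isolated singularity disappears after an arbitrarily small change of $b$. We therefore look for lower bounds that hold for one operator and a non-null set of right-hand sides.

Theorem 1 shows that a gain does survive: for fixed $x_0$ and almost every $b$ that produces a run, $\{q_t\}$ is square summable. Theorems 2 and 3 describe the limits of the gain. For example, the bound
$$\|e_{t+1}\|\ge c\,(t+1)^{-\alpha}\|e_t\|^2\quad\text{for all } t,\qquad c>0,$$
can hold on a non-null set of right-hand sides exactly in the following cases.

| | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|
| $x_0$ fixed | $\alpha>5/6$ | $\alpha>1/2$ | $\alpha>1/2$ |
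| $x_0$ may depend on $b$ | $\alpha>1/2$ | $\alpha>1/2$ | $\alpha>1/n$ |

All our examples satisfy conditions H. The threshold $5/6$ comes from the particular quadrature rule in (2), which is exact for quadratic polynomials.

We know of no earlier determination of these rates. Exact worst cases for Newton-type methods on classes of univariate functions are computed in [4], and [5] shows that slow examples for adaptive regularization are not isolated in function space. In both works the function varies, whereas here only the data $b$ and $x_0$ vary.

The closest analytic results are Rademacher's theorem, which with Lemma 1 below gives $q_t\to0$ for almost every $b$, and its quantitative form due to Dorronsoro [6]; see [7, Theorem 1.1]. The sup-norm version of Dorronsoro's estimate covers $n=1$ and essentially contains square summability in that case. Square functions under bi-Lipschitz changes of variables are studied in [8]. Our constructions use three known devices: Nash's spirals [9], stopping times, and covering arguments from topological dynamics.

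Section 2 contains lemmas on the error sequences. Section 3 states the main results and proves the upper bounds. Section 4 constructs the examples, and Section 5 concludes.

## 2. Error Sequences

Vector norms are Euclidean, and $|E|$ denotes Lebesgue outer measure. The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $t$ or on the points considered.

**Definition 1.** *A rate is a sequence $\beta=\{\beta_t\}$ with $0<\beta_t\le1$ and $\inf_t2^t\beta_t>0$. A run is $\beta$-slow if $\inf_tq_t/\beta_t>0$. The rate $\beta$ is attainable in $\mathbb R^n$*

- *with fixed start if, for some $G$ as in (1) and some $x_0$, the set of $b$ having a $\beta$-slow run from $x_0$ is not null;*
- *with free start if, for some $G$ as in (1), the set of $b$ having at least one $\beta$-slow run is not null.*

For a $C^1$ map $V$, define the quadrature defect
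$$D_V(x,e)=\Big[\tfrac34V'(x+\tfrac23e)+\tfrac14V'(x)-\int_0^1V'(x+se)\,ds\Big]e. \tag{3}$$
Let $\nu$ be the sum of Lebesgue measure on $[0,1]$ and $\frac34\delta_{2/3}+\frac14\delta_0$. The rule $\frac34f(\frac23)+\frac14f(0)$ integrates polynomials of degree at most two exactly. Hence Taylor's formula with integral remainder gives, for $V\in C^j$,
$$\|D_V(x,e)\|\le C\|e\|^j\int\|V^{(j)}(x+se)\|\,d\nu(s),\qquad j=1,2,3,4. \tag{4}$$
If $V'$ is $L$-Lipschitz, the bracket in (3) is $L$-Lipschitz in $e$ and vanishes at $e=0$. Thus
$$\|D_V(x,e)-D_V(x,\tilde e)\|\le2L\max\{\|e\|,\|\tilde e\|\}\,\|e-\tilde e\|. \tag{5}$$

Let $\mathcal G_L$ be the class of maps $G:\mathbb R^n\to\mathbb R^n$ such that $G'$ is $L$-Lipschitz and $\|G'-I\|\le\frac12$ everywhere. These maps are bi-Lipschitz, and every step of (2) is defined for them. Let $\Phi_G(\chi,e)$ denote the error after one step from $\chi+e$, with $b=G(\chi)$.

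**Lemma 1.** *Let $G,\tilde G\in\mathcal G_L$ and $\|e\|,\|\tilde e\|\le\rho\le1$. Then, with $C$ depending only on $L$,*
$$\|\Phi_G(\chi,e)\|\le C\|e\|^2,\qquad \|G'(\chi)\Phi_G(\chi,e)-D_G(\chi,e)\|\le C\|e\|^3, \tag{6}$$
$$\|\Phi_G(\chi,e)-\Phi_{\tilde G}(\tilde\chi,\tilde e)\|\le C\rho\,\big(\|\chi-\tilde\chi\|+\|e-\tilde e\|+\|G'-\tilde G'\|_\infty\big). \tag{7}$$

**Proof.** Put $x=\chi+e$ and $M=\int_0^1G'(\chi+se)\,ds$. The error of the Newton point is $z=G'(x)^{-1}(G'(x)-M)e$, so $\|z\|\le L\|e\|^2$. Moreover,
$$\Phi_G(\chi,e)=\bar A^{-1}(\bar A-M)e,\qquad \bar A=\tfrac34G'\big(\chi+\tfrac{2e+z}3\big)+\tfrac14G'(\chi+z).$$
We have $\|\bar A^{-1}\|\le2$ and $\|\bar A-M\|+\|\bar A-G'(\chi)\|\le C\|e\|$. Also $\|(\bar A-M)e-D_G(\chi,e)\|\le L\|z\|\|e\|$. These estimates give (6).

Let $\eta$ be the sum in parentheses in (7). When the data are changed, each of $M$, $G'(x)$, $G'(x)^{-1}$, $z$, $\bar A$, $\bar A^{-1}$ changes by at most $C\eta$. Two of the three factors in $\bar A^{-1}(\bar A-M)e$ are $O(\rho)$, and (7) follows. □

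The limit $\chi$ of a run determines $b=G(\chi)$. So, once one run has been selected for each $b$, we may write $e_t=e_t(\chi)$.

**Lemma 2.** *Let a run be given for each $b$ in a non-null set $S$. Then there are a bounded non-null set $E$ of limits of these runs, an index $T$, and a compactly supported map $W$ with Lipschitz derivative such that, for $\chi\in E$ and $t\ge T$,*
$$\|e_t\|\le1,\qquad\|e_{t+1}\|\le\min\{\tfrac18\|e_t\|,\,C\|e_t\|^2\},\qquad \|e_{t+1}\|\le2\|D_W(\chi,e_t)\|+C\|e_t\|^3. \tag{8}$$
*If all the runs start at one point, we can also arrange that $e_t$ is Lipschitz on $E$ for $t\ge T$, with constants $\ell_t\to0$ satisfying*
$$\ell_{t+1}\le C(1+\ell_t)\sup_E\|e_t\|. \tag{9}$$
*In that case (9) also holds for every subset of $E$, and $E$ is Borel if $S$ is.*

**Proof.** By Sard's theorem, we may remove the critical values of $G$ from $S$. The remaining limits form a non-null set, because $G$ is locally Lipschitz.

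Suppose that $G'(a)$ is invertible. Let $\zeta$ be a smooth cut-off at a sufficiently small scale, equal to one on a ball $U$ centered at $a$. Put
$$W(x)=\zeta(x)\big[G'(a)^{-1}(G(x)-G(a))-(x-a)\big].$$
Then $\mathrm{id}+W\in\mathcal G_L$ for some $L$. Steps of (2) that use only points of $U$ are the same for $G$ and for $\mathrm{id}+W$, with the corresponding right-hand sides.

Countably many of the concentric balls $\frac12U$ cover all regular points. Hence, for one such ball and any $\eta>0$, there is a $T$ for which
$$E=\{\text{limits }\chi\in\tfrac12U:\ \|e_t(\chi)\|\le\eta\text{ for all }t\ge T\}$$
is not null. For small $\eta$ we have $e_{t+1}=\Phi_{\mathrm{id}+W}(\chi,e_t)$ on $E$ for $t\ge T$, and (8) follows from (6).

If $x_0$ is fixed, then $x_t$ is a locally Lipschitz function of $b$ on the open set where it is defined. This gives the Borel property. After intersecting $E$ with a suitable small ball, it also makes $e_T$ Lipschitz. Now (7) gives (9), and (8) and (9) imply $\ell_t\to0$. □

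Let $W^\rho$ be the Gaussian smoothing of $W$, with Fourier transform $\exp(-\rho^2\|\xi\|^2)\widehat W(\xi)$. Since $W'$ is Lipschitz,
$$\|(W-W^\rho)'\|_\infty\le C\rho,\qquad\|(W^\rho)''\|_\infty\le C,\qquad\|(W^\rho)'''\|_\infty\le C/\rho. \tag{10}$$
The next lemma assigns a separate range of scales to each step of a slow run.

**Lemma 3.** *Suppose that the runs in Lemma 2 are $\beta$-slow. After passing to a non-null subset of $E$ and increasing $T$, there are $\tau,\gamma>0$ with the following properties. Put $\rho_t=\exp(-\tau2^t)$ and $V_t=W^{\rho_{t+1}}-W^{\rho_t}$. Then, for $\chi\in E$ and $t\ge T$,*
$$\rho_t^{1.6}\le\|e_t\|\le\rho_t^{1.4},\qquad\|D_{V_t}(\chi,e_t)\|\ge\gamma\beta_t\|e_t\|^2. \tag{11}$$
*Moreover, $\|V_t''\|_\infty\le C$ and $\sum_t\int\|V_t''\|^2<\infty$.*

**Proof.** Along each slow run, $|\log q_t|=O(t+1)$. Hence $2^{-t}\log(1/\|e_t\|)$ has a finite limit $\theta(\chi)$. This limit is positive, since $C\|e_{t+1}\|\le(C\|e_t\|)^2$ and $e_t\to0$. Choose a rational $\tau$ with $1.4\tau<\theta(\chi)<1.6\tau$. The first part of (11) then holds from some index on.

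By countable subadditivity, there is a non-null subset of $E$ on which $\tau$, this index, and a positive lower bound for $q_t/\beta_t$ can be chosen independently of $\chi$. On that subset, (4), (10) and $\rho_{t+1}=\rho_t^2$ give
$$\|D_W(\chi,e_t)-D_{V_t}(\chi,e_t)\|\le C\big(\|e_t\|^3/\rho_t+\rho_t^2\|e_t\|\big)\le C\rho_t^{0.4}\|e_t\|^2.$$
Since $\rho_t^{0.4}=o(\beta_t)$, the second part of (11) follows from (8).

The bound on $V_t''$ follows from (10). Finally, $W''\in L^2$, and the Fourier multipliers defining the $V_t$ are nonnegative with sum at most one. Plancherel's theorem gives the last assertion. □

## 3. Rates of Semilocal Convergence

Under conditions H of [1], $G'$ is Lipschitz on the restricted domain called $B_1$ there. The upper bounds below apply to the runs in that domain.

**Theorem 1.** *Let $G$ be as in (1) and fix $x_0\in B$. For almost every $b$, if (2) is well defined and converges to a solution in $B$, then $\sum_tq_t^2<\infty$.*

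**Proof.** The exceptional $b$ form a Borel set. Suppose that it is not null, and apply Lemma 2. Increase $T$ so that $\ell_t\le\frac18$ for $t\ge T$. No $e_t$ vanishes on $E$, since the series diverges there.

For $k\ge0$, put $P_k=W^{2^{-k-1}}-W^{2^{-k}}$ and $a_k(x)=2^k\|P_k'(x)\|+2^{-k}\|P_k'''(x)\|$. With $u_k=2^{-k}\|\xi\|$, the sum
$$\sum_k(u_k^{-2}+u_k^2)\big(\exp(-u_k^2/4)-\exp(-u_k^2)\big)^2$$
is bounded in $\xi\neq0$. By Plancherel's theorem, $\sum_k\int a_k^2\le C\int\|W''\|^2<\infty$.

For $t\ge T$ and $j\ge0$, let $E_{t,j}=\{\chi\in E:2^{-j-1}<\|e_t(\chi)\|\le2^{-j}\}$. Insert $W=W^1+\sum_kP_k$ into (8). Apply (4) with the third derivative to $W^1$ and to $P_k$ for $k\le j$, and with the first derivative for $k>j$. The Cauchy–Schwarz inequality then gives, on $E_{t,j}$,
$$q_t^2\le C4^{-j}+C\sum_k2^{-|j-k|}\int a_k(\chi+se_t(\chi))^2\,d\nu(s). \tag{12}$$

Fix $j$ and $s\in[0,1]$. By (8), the sets $E_{t,j}$ are disjoint. Each map $\chi\mapsto\chi+se_t(\chi)$ has an $\frac87$-Lipschitz inverse. The images of the sets $E_{t,j}$ under these maps are also disjoint. Indeed, suppose that $\chi\in E_{t,j}$ and $\chi'\in E_{t',j}$, with $t<t'$, have the same image. Then $\|\chi-\chi'\|\le2^{1-j}$, and
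$$\|e_{t'}(\chi')\|\le\|e_{t'}(\chi)\|+\tfrac18\,2^{1-j}\le\tfrac38\,2^{-j},$$
contrary to $\chi'\in E_{t',j}$.

We may therefore integrate (12), change variables, and sum over $t$ and $j$ to obtain
$$\int_E\sum_{t\ge T}q_t^2\,d\chi\le C|E|+C\sum_k\int a_k^2<\infty.$$
This contradicts the divergence of the series on $E$. □

For the next two theorems, we recall the weak type Hardy–Littlewood inequality. If $g\ge0$ and every point of $E$ is the center of a ball on which the mean of $g$ is at least $\delta$, then
$$\delta\,|E|\le C\int g. \tag{13}$$

**Theorem 2.** *A rate $\beta$ is attainable in $\mathbb R^n$ with fixed start if and only if*
$$\sum_t\beta_t^{6/5}<\infty\quad(n=1),\qquad\qquad\sum_t\beta_t^2<\infty\quad(n\ge2).$$

**Proof.** Sufficiency is proved in Proposition 1 below. For $n\ge2$, necessity follows from Theorem 1.

Let $n=1$ and let $\beta$ be attainable. Take $E$, $V_t$, $\rho_t$ and $\gamma$ from Lemma 3. The sets
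$$Y_t=\{x:\rho_{t+1}<\operatorname{dist}(x,E)\le\rho_t\}$$
are disjoint and have bounded union, so $\sum_t|Y_t|<\infty$.

Let $t$ be large and $\chi\in E$. Put
$$e=e_t(\chi),\qquad r=|e|,\qquad h=\beta_t^{-1/5}r,\qquad f(x)=D_{V_t}(x,e),$$
and $I_k=[\chi-kh,\chi+kh]$ for $k=1,2$. Then $r\le h\le\rho_t$. By (9) and (11), $\ell_t\le C\rho_t^{0.7}$. Hence $|e_t(x)-e|\le\ell_th=o(\beta_t)\,r$ for $x\in E\cap I_1$, uniformly in $\chi$. From (5) and (11) we obtain
$$|f|\ge\tfrac12\gamma\beta_tr^2\quad\text{on }E\cap I_1. \tag{14}$$

*Case 1: $|f|\ge\frac14\gamma\beta_tr^2$ throughout $I_1$.* Then $f$ has constant sign on $I_1$. Take a smooth $\omega\ge0$ supported in $I_1$, with $\int\omega=1$ and $|\omega''|\le Ch^{-3}$. Put $F(z)=\int V_t(x+z)\omega(x)\,dx$. Then
$$\int f\omega=D_F(0,e),\qquad F^{(4)}(z)=\int V_t''(x+z)\omega''(x)\,dx.$$
By (4) with $j=4$ and the Cauchy–Schwarz inequality,
$$\tfrac14\gamma\beta_tr^2\le Cr^4h^{-5/2}\Big(\int_{I_2}|V_t''|^2\Big)^{1/2}.$$
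Thus $\int_{I_2}|V_t''|^2\ge c\beta_t^2h^5r^{-4}=c\beta_tr$.

*Case 2: $|f|<\frac14\gamma\beta_tr^2$ at some point of $I_1$.* Move from that point towards $\chi$ until $|f|$ first equals $\frac12\gamma\beta_tr^2$. By (14), the open interval traversed misses $E$. By (4), $|f'|=|D_{V_t'}(\cdot,e)|\le Cr$, so this interval has length at least $c\beta_tr$. For large $t$, that length exceeds $4\rho_{t+1}$, by (11). The middle half of the interval therefore lies in $Y_t$, and $|Y_t\cap I_1|\ge c\beta_tr$.

In both cases, the mean of $|V_t''|^2+\mathbf 1_{Y_t}$ over $I_2$ is at least $c\beta_tr/h=c\beta_t^{6/5}$. By (13),
$$\beta_t^{6/5}|E|\le C\Big(\int|V_t''|^2+|Y_t|\Big).$$
The right-hand side is summable and $|E|>0$, which completes the proof. □

**Theorem 3.** *For $n\ne2$, a rate $\beta$ is attainable in $\mathbb R^n$ with free start if and only if $\sum_t\beta_t^{\max\{2,n\}}<\infty$. For $n=2$, the condition $\sum_t\beta_t^2<\infty$ is sufficient, and $\sum_t\beta_t^2/\log(2+1/\beta_t)<\infty$ is necessary.*

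**Proof.** Sufficiency is again proved in Proposition 1. For necessity, apply Lemma 3. Fix $t\ge T$ and $\chi\in E$, and put $r=\|e_t(\chi)\|$. Let $U$ be the ball with center $\chi$ and radius $2r$, and let $M$ be the mean of $V_t'$ over $U$.

Subtracting $M$ from $V_t'$ does not change the defect. By (11) and (4) with $j=1$, some point $a$ of the segment $[\chi,\chi+e_t]$ satisfies $\|V_t'(a)-M\|\ge c\beta_tr$. The potential estimate for a smooth function on a ball [10, Lemma 7.16] gives
$$\|V_t'(a)-M\|\le C\int_U\|V_t''(x)\|\,\|x-a\|^{1-n}\,dx.$$
Since $V_t''$ is uniformly bounded, the region $\|x-a\|<c_1\beta_tr$ contributes at most $Cc_1\beta_tr$. For a small constant $c_1$, we can absorb this contribution into the lower bound. Applying the Cauchy–Schwarz inequality to the rest, we get
$$c\beta_t^2r^2\le\Big(\int_U\|V_t''\|^2\Big)\,r^{2-n}\int_{c_1\beta_t}^3s^{1-n}\,ds.$$
Hence the mean of $\|V_t''\|^2$ over $U$ is at least $c\,\phi_n(\beta_t)$, where
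$$\phi_1(u)=u^2,\qquad\phi_2(u)=\frac{u^2}{\log(2+1/u)},\qquad\phi_n(u)=u^n\quad(n\ge3).$$
By (13), $\phi_n(\beta_t)|E|\le C\int\|V_t''\|^2$. Summation over $t$ completes the proof. □

**Remark 1.** *(a) The table in Section 1 follows by taking $\beta_t=(t+1)^{-\alpha}$. For these rates, the two planar conditions in Theorem 3 are equivalent.*

*(b) Every square summable sequence is dominated by a multiple of a square summable rate. Thus Theorem 2 shows that Theorem 1 is best possible for $n\ge2$.*

*(c) If a necessary condition in Theorem 2 or 3 fails, then $\liminf q_t/\beta_t=0$ for almost every $b$ and every run of the relevant kind. We do not claim that $\sum q_t^{6/5}$ or $\sum q_t^n$ converges.*

## 4. Examples

In this section, constants depend only on $n$. We first give four building blocks with a small parameter $\lambda>0$, and then superpose rescaled copies of them.

**Definition 2.** *A $(\lambda,p)$-profile is a smooth map $w:\mathbb R^n\to\mathbb R^n$, together with a closed set $Z$ disjoint from $\{\|x\|\le\frac14\}$, such that:*

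*$(p1)$ $\|w\|,\|w'\|,\|w''\|\le C$ and $\|w'''\|\le C/\lambda$ everywhere.*

*$(p2)$ The mean of $\|w''\|^2+\mathbf 1_Z$ over any axis-parallel cube of side at least $1/\lambda$ is at most $C\lambda^p$.*

For a fixed start we need, for each $v$ with $\frac12\le\|v\|\le2$, a profile $(w_v,Z_v)$ with the following property.

$(p3)$ $\|D_{w_v}(x,v)\|=\lambda$ for all $x\notin Z_v$.

For a free start we need a single profile with a covering property.

$(p4)$ For each $x\notin Z$, there is a nonempty compact set $J(x)\subset\{1\le\|v\|\le4n\}$ on which $\|D_w(x,\cdot)\|\le C\lambda$. Moreover, the image of every continuous $\Psi:J(x)\to\mathbb R^n$ with $\|\Psi-\lambda^{-1}D_w(x,\cdot)\|\le1$ contains $\{\|y\|\le4n\}$.

**Example 1** (fixed start, $n\ge2$, $p=2$). Identify the first coordinate plane with $\mathbb C$. Take $Z_v=\emptyset$ and the spiral
$$w_v(x)=\frac{\lambda}{6\pi i}\exp\big(6\pi i\langle x,v\rangle/\|v\|^2\big).$$
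Properties $(p1)$ and $(p2)$ are immediate. Since $w_v$ has period $v/3$, we have $D_{w_v}(x,v)=w_v'(x)v$. This vector has norm $\lambda$, which is $(p3)$.

**Example 2** (fixed start, $n=1$, $p=6/5$). For $V(x)=\exp(i\xi x)$, we have $D_V(x,1)=m(\xi)V(x)$, where
$$m(\xi)=i\xi\big(\tfrac34\exp(2i\xi/3)+\tfrac14\big)-\exp(i\xi)+1.$$
The triple angle formula gives
$$\operatorname{Re}\big(\exp(-i\xi/2)\,m(\xi)\big)=-\xi\sin^3(\xi/6).$$
Use this identity for $|\xi|\le8$, and the bound $|m(\xi)|\ge|\xi|/2-2$ for $|\xi|\ge8$. We obtain
$$|m(\xi)|^{-1}\le C(\xi^{-4}+|\xi|^{-1}),\qquad\xi\ne0. \tag{15}$$

Put $N=\lambda^{-1/5}$. Let $\sigma$ be the convolution of $\operatorname{sgn}\cos(x/N)$ with a standard mollifier supported in $[-\lambda,\lambda]$. Let $Z$ be the closed $\lambda$-neighborhood of the zeros of $\cos(x/N)$. Its density is at most $C\lambda/N=C\lambda^{6/5}$. Outside $Z$ we have $|\sigma|=1$ and $\sigma'=0$, while $|\sigma^{(j)}|\le C\lambda^{-j}$ everywhere for $j\le2$.

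Write $\sigma=\sum_{k\ne0}\sigma_k\exp(i\xi_kx)$ with $\xi_k=k/N$. The coefficients decrease rapidly and satisfy $|\sigma_k|\le1/|k|$. Define
$$w(x)=\lambda\sum_{k\ne0}\frac{\sigma_k}{m(\xi_k)}\exp(i\xi_kx).$$
This function is real, smooth and $2\pi N$-periodic, and $D_w(x,1)=\lambda\sigma(x)$. By (15), $\|w\|_\infty\le C\lambda N^4\le C$. Differentiating the identity
$$\tfrac34w'(x+\tfrac23)+\tfrac14w'(x)=\lambda\sigma(x)+w(x+1)-w(x)$$
$j$ times gives
$$\tfrac12\|w^{(j+1)}\|_\infty\le\lambda\|\sigma^{(j)}\|_\infty+2\|w^{(j)}\|_\infty.$$
Taking $j=0,1,2$ proves $(p1)$.

By Parseval's identity and (15), the mean of $|w''|^2$ over a period is at most
$$C\lambda^2\sum_{k\ne0}|\sigma_k|^2(\xi_k^{-4}+\xi_k^2)\le C\lambda^2\Big(N^4+\frac1{\lambda N}\Big)\le C\lambda^{6/5}.$$
Here we used that $\sum|\sigma_k|^2\xi_k^2$ is the mean of $|\sigma'|^2$. Finally, put $w_v(x)=w(x/v)$ and $Z_v=vZ$. Their period is less than $1/\lambda$ for small $\lambda$, so $(p1)$, $(p2)$ and $(p3)$ hold.

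**Example 3** (free start, $n=1$, $p=2$). Take $w(x)=\lambda\sin6\pi x$, $Z=\emptyset$ and $J(x)=[1,2]$. Properties $(p1)$ and $(p2)$ are clear. The number $\lambda^{-1}D_w(x,v)$ differs by at most $2$ from
$$6\pi v\big(\tfrac34\cos(6\pi x+4\pi v)+\tfrac14\cos6\pi x\big).$$
As $v$ ranges over $[1,2]$, it therefore takes a value at least $3\pi-2$ and a value at most $2-3\pi$. The intermediate value theorem gives $(p4)$.

**Example 4** (free start, $n\ge2$, $p=n$). Let $\zeta$ be a smooth function equal to one near the closed unit ball and supported in $\{\|u\|<2\}$. Let $Z$ be the union of the closed balls of radius $2\lambda$ centered at the points $a\in(\frac12+\mathbb Z)^n$. Put $w=0$ outside $Z$, and
$$w(a+u)=8n^2\zeta(u/\lambda)\,u_1u\qquad(\|u\|\le2\lambda).$$
Then $\|w^{(j)}\|\le C\lambda^{2-j}$ for $j\le3$, so $(p1)$ and $(p2)$ hold.

Given $x\notin Z$, choose $a$ with $1\le a_k-x_k<2$ for every coordinate $k$. Put $d=\frac32(a-x)$ and $J(x)=\{d+\frac32\lambda z:\|z\|\le1\}$. For $v=d+\frac32\lambda z$, we have $x+\frac23v=a+\lambda z$. Hence
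$$\lambda^{-1}D_w(x,v)=\Gamma z+O(\lambda),\qquad\Gamma z=6n^2(d_1z+z_1d).$$
Since $d_1\ge\frac32$ and $\|d\|\le3\sqrt n$,
$$\Gamma^{-1}y=\frac1{6n^2d_1}\Big(y-\frac{y_1}{2d_1}d\Big),\qquad\|\Gamma^{-1}\|\le\frac{1+\sqrt n}{9n^2}\le\frac1{6n}.$$
For small $\lambda$, a map $\Psi$ as in $(p4)$ has the form $\Gamma z+g(z)$ with $g$ continuous and $\|g\|\le2$. If $\|y\|\le4n$, then $z\mapsto\Gamma^{-1}(y-g(z))$ maps the closed unit ball into itself. Brouwer's theorem proves $(p4)$.

We now assemble the profiles into one operator.

**Proposition 1.** *Let $n$, $p$ and the type of start be as in one of Examples 1–4. Let $\beta$ be a rate with $\sum\beta_t^p<\infty$. Then there are $L=L(n)$, $\varepsilon>0$, $G\in\mathcal G_L$ and a set of right-hand sides of positive measure, each of which has a run with*
$$c\,\varepsilon\beta_t\le q_t\le C\varepsilon\beta_t\quad\text{for all }t.$$
*In the fixed start cases, all these runs start at the same point. The construction can be made with arbitrarily small initial errors.*

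**Proof.** *Step 1: the operator.* We choose first $\varepsilon$ and then $r_0$ sufficiently small. Put
$$\lambda_t=\varepsilon\beta_t,\qquad r_{t+1}=\lambda_tr_t^2.$$
Since $r_t\le r_0^{2^t}$ and $\beta$ is a rate, we may assume that $\lambda_t\ge r_t^{0.01}$ for all $t$. Then $r_t^{2.01}\le r_{t+1}\le r_t^2$, and $r_{t-1}\le r_t^{0.49}$ for $t\ge1$.

For $t\ge1$, let $R_t$ be the power of two in $(\frac12r_t^{0.75},r_t^{0.75}]$. Put $K=[0,R_1)^n$, and let $\mathcal Q_t$ be its partition into dyadic cubes of side $R_t$. For $Q\in\mathcal Q_t$, choose a smooth $\zeta_Q$ compactly supported in the interior of $Q$. We require $\zeta_Q=1$ at the points of $Q$ at distance at least $r_t$ from $\partial Q$, and $\|\zeta_Q^{(j)}\|\le Cr_t^{-j}$ for $j\le3$.

Put $W_0(x)=r_0^2w(x/r_0)$, where $w$ is a $(\lambda_0,p)$-profile. Suppose that $W_0,\dots,W_{t-1}$ have been defined, and let $H_t=\sum_{1\le s<t}W_s''$. We measure second derivatives by the Euclidean norm of their entries. Call $K$ *active*. For $t\ge2$, call $Q\in\mathcal Q_t$ active if its parent in $\mathcal Q_{t-1}$ is active and $\sup_Q\|H_t\|\le1$. On each active $Q\in\mathcal Q_t$, choose a $(\lambda_t,p)$-profile $(w_Q,Z_Q)$ and put
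$$W_t(x)=r_t^2\,\zeta_Q(x)\,w_Q(x/r_t).$$
Put $W_t=0$ elsewhere. The profiles will be specified in Steps 4 and 5. The estimates in Steps 1–3 hold for every choice.

For $1\le T\le\infty$, let $G_T=\mathrm{id}+\sum_{t<T}W_t$, and let $G=G_\infty$. By $(p1)$,
$$\|W_t^{(j)}\|_\infty\le Cr_t^{2-j}\quad(j\le2),\qquad\sum_{s<t}\|W_s'''\|_\infty\le\frac{C}{\lambda_{t-1}r_{t-1}}\le Cr_t^{-0.51}\quad(t\ge1). \tag{16}$$
The stopping rule gives $\|H_t\|_\infty\le C$ for all $t$. Thus $G_T\in\mathcal G_L$ with $L=L(n)$, and $\|G_T'-I\|_\infty\le Cr_0$.

*Step 2: the set of solutions.* By (16), the oscillation of $H_t$ on $Q\in\mathcal Q_t$ is at most $Cr_t^{0.24}$. On $Q$, the function $W_t''$ has mean zero. Since $R_t/r_t\ge1/\lambda_t$, property $(p2)$ bounds the mean of $\|W_t''\|^2$ by $C(\lambda_t^p+r_t/R_t)$. Expanding the square, we obtain
$$\int_K\|H_{t+1}\|^2\le\int_K\|H_t\|^2+C(\lambda_t^p+r_t^{0.24})|K|.$$
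On an inactive cube of $\mathcal Q_t$ with an active parent, $\|H_t\|\ge\frac12$, and no further terms are added there. Hence the union of all inactive cubes has measure at most $C|K|\sum_t(\lambda_t^p+r_t^{0.24})$.

Let $E_T$ consist of those $\chi\in K$ such that, for every $1\le t<T$, the cube $Q\in\mathcal Q_t$ containing $\chi$ is active and
$$\operatorname{dist}(\chi,\partial Q)\ge6nr_t,\qquad\chi/r_t\notin Z_Q.$$
The last two conditions remove a fraction at most $C(\lambda_t^p+r_t^{0.25})$ of each active cube. For small $\varepsilon$ and $r_0$, we conclude that $|E_\infty|\ge|K|/2$. Since $G$ is bi-Lipschitz, $G(E_\infty)$ has positive measure.

At level $t=0$, we let $(w_Q,Z_Q)$ denote the profile used in $W_0$. The condition $\chi/r_0\notin Z_Q$ holds for all $\chi\in K$, because $\|\chi\|\le Cr_0^{1.5}$.

*Step 3: one step of the method.* Let $t<T\le\infty$, $\chi\in E_T$ and $\|v\|\le4n$. Let $Q$ be the cube of level $t$ containing $\chi$. Then
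$$D_{W_t}(\chi,r_tv)=r_t^2D_{w_Q}(\chi/r_t,v).$$
By (4) and (16), the levels $s<t$ contribute at most $Cr_t^{2.49}$ to $D_{G_T}(\chi,r_tv)$. The levels $s>t$ contribute at most $Cr_tr_{t+1}$. Using (6) and dividing by $r_{t+1}$, we get
$$\Big\|G_T'(\chi)\frac{\Phi_{G_T}(\chi,r_tv)}{r_{t+1}}-\frac{D_{w_Q}(\chi/r_t,v)}{\lambda_t}\Big\|\le Cr_t^{0.48}. \tag{17}$$

*Step 4: free start.* Use the profile of Example 3 or 4, with parameter $\lambda_t$, throughout level $t$. Fix $\chi\in E_\infty$. Let $J_t=J(\chi/r_t)$ be the corresponding set in $(p4)$, and put $\Psi_t(v)=\Phi_G(\chi,r_tv)/r_{t+1}$.

By (17) and $\|G'-I\|_\infty\le Cr_0$, property $(p4)$ applies to $\Psi_t$. Hence $\Psi_t(J_t)\supset J_{t+1}$. The sets
$$\{v\in J_0:\ \Psi_{t-1}\circ\cdots\circ\Psi_0(v)\in J_t\text{ for }1\le t\le T\},\qquad T=1,2,\dots,$$
are therefore nonempty, compact and nested. Take $v$ in their intersection. The iteration from $x_0=\chi+r_0v$ satisfies $r_t\le\|e_t\|\le4nr_t$ for all $t$. Thus it converges to $\chi$, and $c\lambda_t\le q_t\le C\lambda_t$.

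*Step 5: fixed start.* Fix a unit vector $\bar v$ and put $x_0=r_0\bar v$. Write $e_t(T,\chi)$ for the $t$-th error of (2), started at $x_0$ and applied to $G_T(x)=G_T(\chi)$.

We use the profiles $w_Q=w_{v_Q}$ of Example 1 or 2. At level zero, and on active cubes of $\mathcal Q_t$ that miss $E_t$, take $v_Q=\bar v$. On every other active $Q\in\mathcal Q_t$, choose $\chi_Q\in Q\cap E_t$ and put
$$v_Q=e_t(t,\chi_Q)/r_t.$$
This choice involves only the levels below $t$. We claim that
$$\tfrac12r_t\le\|e_t(T,\chi)\|\le2r_t\qquad\text{for }\chi\in E_T\text{ and finite }t\le T. \tag{18}$$
In particular, the claim for $T=t$ shows that the vectors $v_Q$ at level $t$ are admissible in $(p3)$.

We use induction on $T$, treating $T=\infty$ last, and for each $T$ we use induction on $t$. For $t=0$, (18) follows from $\|e_0-r_0\bar v\|=\|\chi\|\le Cr_0^{1.5}$. Suppose that (18) holds up to an index $t<T$, and let $Q$ be the cube of level $t$ containing $\chi$. We first show that
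$$\|e_t(T,\chi)/r_t-v_Q\|\le Cr_t^{0.24}. \tag{19}$$
For $t=0$, this has just been checked. For $t\ge1$, put $\Delta_s=\|e_s(T,\chi)-e_s(t,\chi_Q)\|$ for $s\le t$. Both errors have norm at most $2r_s$ by the induction hypotheses. Also $\|\chi-\chi_Q\|+\|G_T'-G_t'\|_\infty\le CR_t$. Hence (7) gives
$$\Delta_0\le CR_t,\qquad\Delta_{s+1}\le Cr_s(R_t+\Delta_s).$$
For small $r_0$, it follows that $\Delta_t\le Cr_{t-1}R_t\le Cr_t^{1.24}$, which is (19).

By (5), $(p3)$ and (19),
$$\lambda_t^{-1}\big\|D_{w_Q}\big(\chi/r_t,\ e_t(T,\chi)/r_t\big)\big\|=1+O(r_t^{0.23}).$$
Now (17) and $\|G_T'-I\|_\infty\le Cr_0$ give (18) at index $t+1$. This completes the induction. For $T=\infty$, we obtain convergence and $\lambda_t/8\le q_t\le8\lambda_t$ for every $\chi\in E_\infty$. □

**Remark 2.** *For small $r_0$, these runs satisfy conditions H of [1] for the operator $G-b$ on $B=\mathbb R^n$. In the notation of [1], we can take the Lipschitz constants $\kappa_0=\kappa=2L$, the derivative bound $\kappa_1=3$, and the first step bound $\Omega=12nr_0$. The majorizing sequence of [1] starts from $u_0=0$, $v_0=\Omega$. With $d_t=v_t-u_t$, it is given by*
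$$u_{t+1}=v_t+\frac{2\kappa d_t^2}{1-\kappa(u_t+2v_t)/6},\qquad d_{t+1}=\frac{\kappa(u_{t+1}-u_t)^2+6(u_{t+1}-v_t)}{2(1-\kappa u_{t+1})}.$$
*The remaining requirement of H is that the denominators stay positive. If $\kappa\Omega\le1/60$, induction gives*
$$u_{t+1}-v_t\le4\kappa d_t^2\le d_t,\qquad u_{t+1}\le4\Omega,\qquad d_{t+1}\le28\kappa d_t^2\le d_t/2,$$
*so the requirement holds.*

## 5. Conclusions

The order two of the error bounds in [1] cannot be raised under conditions H, even for scalar equations and after discarding a null set of right-hand sides. Indeed, the runs in Proposition 1 satisfy $\log\|e_{t+1}\|/\log\|e_t\|\to2$. The quadratic error constant, however, improves for almost every right-hand side in $\mathbb R^n$. From a fixed starting point, it can be replaced by a square summable sequence depending on $b$, and this is best possible for $n\ge2$.

For the rates of Definition 1, the lower bounds that can persist at every step are governed by the exponents $6/5$ and $2$ for a fixed start, and by $\max\{2,n\}$ for a free start. We have not closed the logarithmic gap for a free start in the plane, although it does not affect power rates.

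## References

1. Argyros, I.K.; Jaiswal, J.P.; Saxena, A.; Argyros, M.I. On the Semi-Local Convergence of a Noor–Waseem-like Method for Nonlinear Equations. *Foundations* **2022**, *2*, 512–522.
2. Noor, M.A.; Waseem, M. Some iterative methods for solving a system of nonlinear equations. *Comput. Math. Appl.* **2009**, *57*, 101–106.
3. Ezquerro, J.A.; Hernández, M.A.; Salanova, M.A. Remark on the convergence of the midpoint method under mild differentiability conditions. *J. Comput. Appl. Math.* **1998**, *98*, 305–309.
4. Rubbens, A.; Bousselmi, N.; Hendrickx, J.M.; Glineur, F. Performance Estimation of second-order optimization methods on classes of univariate functions. *arXiv* **2025**, arXiv:2506.22764.
5. Toint, P.L. Examples of slow convergence for adaptive regularization optimization methods are not isolated. *arXiv* **2024**, arXiv:2409.16047.
6. Dorronsoro, J.R. A characterization of potential spaces. *Proc. Amer. Math. Soc.* **1985**, *95*, 21–31.
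7. Orponen, T. An integralgeometric approach to Dorronsoro estimates. *arXiv* **2018**, arXiv:1811.01702.
8. Di Plinio, F.; Guo, S.; Thiele, C.; Zorin-Kranich, P. Square functions for bi-Lipschitz maps and directional operators. *arXiv* **2017**, arXiv:1706.07111.
9. Nash, J. $C^1$ isometric imbeddings. *Ann. Math.* **1954**, *60*, 383–396.
10. Gilbarg, D.; Trudinger, N.S. *Elliptic Partial Differential Equations of Second Order*, 2nd ed.; Springer: Berlin, Germany, 1983.
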